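\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Short Proofs for UCB and Secure-UCB under Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits stochastic bandits whose bounded rewards pass through an adaptive attacker. Rangi, Tran-Thanh, Xu and Franceschetti proved that the classical Upper Confidence Bound (UCB) algorithm has sublinear regret over $T$ rounds if the total contamination is at most $(\log T)^{1-\epsilon}$. Their proof rests on a lemma saying that UCB samples every action logarithmically often. We replace that lemma by the inequality $\min\{n,C\}\le\sqrt{nC}$, and obtain a stronger theorem: contamination $C$ adds at most $e^{C/2}$ to the usual logarithmic regret bound. We also simplify their analysis of Secure-UCB, which achieves $O(\log T)$ regret against any attacker with $O(\log T)$ verified rewards in expectation. There, one weighted average of two confidence bounds replaces the lower bounds on sample counts, and the condition on the horizon disappears. The only outside result used in either proof is Hoeffding's inequality.
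\end{abstract}

\section{Introduction}

Multi Armed Bandit (MAB) algorithms learn from feedback that, in applications such as recommendation and advertising, a third party may be able to alter. A small alteration can do great damage: contamination of order $\log T$ is enough to make standard algorithms suffer linear regret \citep{jun,liu}.

We consider the model of \citet{rangi}, in which the attacker sees the selected action and its reward, and then replaces the reward by any number in $[0,1]$. Their main result on attacks \citep[Theorem 1]{rangi} shows that logarithmic contamination is also necessary, because UCB withstands anything smaller. On the side of defense, they show that a variant called Secure-UCB withstands unlimited contamination by verifying only logarithmically many rewards \citep[Theorem 3]{rangi}.

In both original proofs, much of the effort goes into showing that every action has been sampled \emph{often enough}, which requires following the algorithm across many rounds. We show that neither theorem needs such a statement. In each case it suffices to compare the indices within a single round. Our contributions are as follows.

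\begin{itemize}
\item In Section~\ref{sec:attack}, we prove a regret bound for UCB that holds for every horizon and every, possibly random, amount of contamination (Theorem~\ref{thm:ucb}). It contains \citep[Theorem 1]{rangi} for all admissible parameters, with an explicit constant. An example shows that its exponential dependence on the contamination is unavoidable (Proposition~\ref{prop:attack}).

\item In Section~\ref{sec:verify}, we prove \citep[Theorem 3]{rangi} for the unchanged Secure-UCB algorithm and every $T\ge2$ (Theorem~\ref{thm:sucb}). The proof uses one concentration event and no induction.
\end{itemize}

Section~\ref{sec:compare} says which steps are new and which are inherited. Complete proofs are in the appendix. We do not revisit the results of \citep{rangi} on lower bounds for verification or on fixed verification budgets.

\section{Preliminaries and Problem Statement}

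\subsection{Bandits with Poisoned Rewards}

There are $K\ge2$ actions and $T$ rounds. At round $t$ the learner selects $i_t\in[K]$, and a fresh reward $r_t\in[0,1]$ is drawn from the distribution of that action, whose mean is $\mu_{i_t}$. The attacker, knowing the past as well as $i_t$ and $r_t$, chooses the observed reward $r^o_t\in[0,1]$. The \emph{amount of contamination} is the random variable
\[
C=\sum_{t=1}^T|r^o_t-r_t|.
\]
Let $i^*$ be the optimal action and $\Delta(i)=\mu_{i^*}-\mu_i$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest of the gaps $\Delta(i)$, $i\ne i^*$.\footnote{As in \citep{rangi}, we take $i^*$ to be unique. The results of Section~\ref{sec:attack} and their proofs also hold with ties, if sums are taken over actions with $\Delta(i)>0$. Section~\ref{sec:verify} needs $\Delta_{\min}>0$, as does the hypothesis of \citep[Theorem 3]{rangi}.} The regret is
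\[
R(T)=T\mu_{i^*}-\E\sum_{t=1}^T r_t=\E\sum_{t=1}^T\Delta(i_t).
\]
All logarithms are natural, and ties between indices are broken arbitrarily.

\medskip
\noindent\textbf{Question 1:} \emph{Can the robustness of UCB be proved without bounding from below how often each action is selected?}

\subsection{Verified Rewards}

A learner with access to verification may ask, at any round, to see $r_t$ in place of $r^o_t$. We write $N_t(i)$ for the number of selections of action $i$ in the first $t$ rounds, and $N^s_t(i)$ for the number of these that are verified.

\medskip
\noindent\textbf{Question 2:} \emph{Can one see from a single round why Secure-UCB stops verifying?}

\subsection{Concentration}

As usual, we draw in advance an i.i.d.\ sequence of rewards for each action, and reveal its next entry whenever a sample of that action is needed. Let $\bar r_{i,n}$ be the mean of the first $n$ entries for action $i$. Hoeffding's inequality \citep{hoeffding} states that $\Prob(|\bar r_{i,n}-\mu_i|>x)\le2e^{-2nx^2}$ for $x\ge0$. Define
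\[
\mathcal E_t=\Big\{|\bar r_{i,n}-\mu_i|\le\sqrt{2\log t/n}\ \text{ for all } i\in[K]\text{ and }1\le n\le t\Big\}.
\]
A union bound over the $Kt$ pairs $(i,n)$ gives
\begin{equation}\label{eq:conc}
\Prob(\mathcal E_t\text{ fails})\le 2K/t^3.
\end{equation}

\section{The Cost of Poisoning UCB}\label{sec:attack}

\subsection{Lower Bound on the Contamination}

We use UCB \citep{auer} with the constant chosen in \citep{rangi}. It selects each action once, and at every round $t>K$ it selects
\[
i_t\in\operatorname*{argmax}_{i\in[K]}\big(\hat\mu_{t-1}(i)+b_t(i)\big),
\qquad b_t(i)=\sqrt{\frac{8\log t}{N_{t-1}(i)}},
\]
where $\hat\mu_{t-1}(i)$ is the mean of the \emph{observed} rewards of action $i$ before round $t$.

The attacker can move a sum of $n$ rewards by at most $C$. Since rewards are bounded, it can also move that sum by at most $n$, and hence by at most $\sqrt{nC}$. Contamination therefore has the same dependence on $n$ as sampling noise. Once $C\le2\log t$, half of the bonus $b_t(i)$ covers the noise and the other half covers the attacker.

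\begin{lemma}[One round of UCB]\label{lem:ucb}
Let $K<t\le T$. If $\mathcal E_t$ holds and $C\le2\log t$, then $\Delta(i_t)\le2b_t(i_t)$.
\end{lemma}

Counting the rounds to which the lemma does not apply gives the theorem.

\begin{theorem}\label{thm:ucb}
For every $T$ and every attacker, the regret of UCB satisfies
\begin{equation}\label{eq:general}
R(T)\le\Delta_{\max}\Big(1+\E\min\{T,e^{C/2}\}\Big)+\sum_{i\ne i^*}\Big(\frac{32\log T}{\Delta(i)}+\Delta(i)\Big).
\end{equation}
In particular, let $0<\epsilon<1$ and $\alpha>0$ satisfy $\alpha\epsilon\le1/2$, and let $T\ge3$. If $C\le(\log T)^{1-\epsilon}$ almost surely, or even just $C\le\log T$ almost surely, then
\begin{equation}\label{eq:original}
R(T)\le33\Big(T^{1-\alpha\epsilon}\Delta_{\max}+\sum_{i\ne i^*}\frac{\log T}{\Delta(i)}\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the conclusion of \citep[Theorem 1]{rangi} with $c_1=33$. That theorem assumes $T>\max\{t_0^{1/(1-\alpha\epsilon)},\exp(4^\alpha)\}$, where $t_0/(\log t_0)^2\ge36K^2$. Since $\exp(4^\alpha)>e$, every such horizon has $T\ge3$, so the original statement is recovered in full.

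Because \eqref{eq:general} allows $C$ to be random, it also covers budgets that hold only in expectation. The following includes \citep[Corollary 1]{rangi}.

\begin{corollary}\label{cor:expected}
On a fixed bandit instance, if $\E[C]=o(\log T)$, then the regret of UCB is $o(T)$.
\end{corollary}

The number of attacked rounds is at least $C$, so the same conclusions hold for a budget on that number.

\subsection{A Matching Attack}

The term $e^{C/2}$ has the right form, up to the constant in the exponent. To see this, we use the attack of \citep[Proposition 1]{rangi}, which overwrites rewards by zero, and stop it early. See also \citep{xu} for attacks that begin in this way.

\begin{proposition}\label{prop:attack}
Consider two actions with deterministic rewards $1$ and $1/2$. For every integer $m\ge1$, there is an attacker with $C\le m$ against which UCB has regret at least $\frac12\big(\min\{T,\lfloor e^{m/32}\rfloor\}-m\big)$.
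\end{proposition}

For $m=\lceil32\log T\rceil$, the regret is linear in $T$.

\section{Verification with Secure-UCB}\label{sec:verify}

We now describe Secure-UCB, following the pseudocode in \citep{rangi}. In the first $K$ rounds it selects and verifies each action once. It discards all unverified observations. At a round $t>K$, let $n_i=N^s_{t-1}(i)$ and let $m_i$ be the mean of the verified rewards of action $i$. Omitting $t$ from the notation, put
\[
w_i=\sqrt{\frac{3\log T}{n_i}},\qquad L_i=m_i-w_i,\qquad U_i=m_i+w_i,\qquad I_i=m_i+\sqrt{\frac{400\log T}{n_i}}.
\]
The round has three steps.
\begin{enumerate}
\item Select $i_t\in\operatorname{argmax}_i I_i$.
\item Take $a\in\operatorname{argmax}_i L_i$, and estimate the smallest gap by $\hat\Delta=\max\{0,\,L_a-\max_{j\ne a}U_j\}$.
\item Verify if $n_{i_t}\le1200\log T/\hat\Delta^2$, that is, if $\hat\Delta\le20w_{i_t}$.
\end{enumerate}

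The difficulty is to show that verification of $i^*$ stops. For this, $\hat\Delta$ must become large, so the upper bounds $U_j$ of all other actions must fall well below $\mu_{i^*}$. We get this without estimating their widths $w_j$. The point $U_j$ lies in the lowest sixth of the interval $[L_j,I_j]$. The left end is at most $\mu_j$ by concentration. The right end is at most $I_{i^*}$ whenever $i^*$ is selected, and only in those rounds can $i^*$ be verified.

\begin{lemma}[One round of Secure-UCB]\label{lem:sucb}
Suppose that $\mathcal E_T$ holds for the sequences of verified rewards, and let $K<t\le T$.
\begin{enumerate}
\item[(a)] If $i_t\ne i^*$, then $\Delta(i_t)\le13w_{i_t}$ and round $t$ is verified.
\item[(b)] If $i_t=i^*$ and round $t$ is verified, then $\Delta_{\min}\le29w_{i^*}$.
\end{enumerate}
\end{lemma}

Each part is an upper bound on $n_{i_t}$, and the theorem follows by adding these bounds.

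\begin{theorem}\label{thm:sucb}
For every $T\ge2$ and every attacker, Secure-UCB satisfies
\[
\sum_{i\in[K]}\E[N^s_T(i)]\le3035\sum_{i\ne i^*}\frac{\log T}{\Delta^2(i)},
\qquad
R(T)\le510\sum_{i\ne i^*}\frac{\log T}{\Delta(i)}.
\]
\end{theorem}

This is \citep[Theorem 3]{rangi} without the assumption $T\ge c_2\log T/\Delta_{\min}^2$.

\section{Comparison with Earlier Analyses}\label{sec:compare}

The closest earlier proofs are those of \citep{rangi}. We know of no other proof of either theorem in full.

\paragraph{The original proof for UCB.}
\citet{rangi} first prove that UCB selects every action at least $\log(t/2)$ times by round $t\ge t_0$. They divide time into blocks, apply the pigeonhole principle, and use two nested arguments by contradiction. A calculation with $\alpha$ and $\epsilon$ then shows that all counts $n$ eventually exceed $C$, so that $C/n\le\sqrt{C/n}$. The proof ends by appealing to the standard analysis of UCB.

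The ideas of discarding early rounds and of absorbing $\sqrt{C/n}$ into the bonus are theirs, and the final count goes back to \citep{auer}. Our observation is that the bias is at most $\sqrt{C/n}$ for $n<C$ as well. This removes the lemma, the threshold $t_0$ and the calculation with the parameters. Lower bounds on the sample counts of UCB remain useful for other purposes \citep{jung,shi}.

\paragraph{The original proof for Secure-UCB.}
That proof has four lemmas. It bounds the counts of suboptimal actions from above and from below by two inductions, and bounds the count of $i^*$ from below after a waiting time. It then deduces that $\hat\Delta$ is large at all later rounds. Our Lemma~\ref{lem:sucb}(a) condenses their upper bounds on $\hat\Delta$ and on the suboptimal counts. The averaging step in Lemma~\ref{lem:sucb}(b) is the new ingredient, and it replaces both lower bounds on counts and the waiting time.

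\paragraph{Other attacker models.}
\citet{feng} bound the regret of UCB linearly in the manipulation budget when the optimal action is not manipulated. Proposition~\ref{prop:attack} shows that such a bound fails here. When perturbations are unbounded, \citet{zuo} shows that the cost of attacking UCB is of order $\sqrt{\log T}$, up to $\log\log T$ factors. Thus boundedness, which we use in $\min\{n,C\}$, is essential. \citet{zeng} prove lower bounds for bounded attacks that inject samples before deployment, rather than altering rewards adaptively.

\paragraph{Other verification schemes.}
The explore-then-commit scheme of \citep{rangi} and the querying algorithm of \citet{merlis} have guarantees of the same order as Theorem~\ref{thm:sucb}. The latter samples whichever of two competing actions has the wider confidence interval, so it controls the competitor's width by design. Secure-UCB has no such rule, and these results do not imply Theorem~\ref{thm:sucb}.

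\section{Conclusions}

We reproved the guarantees of \citep{rangi} for UCB and Secure-UCB by examining one round at a time, and in doing so removed the requirement that the horizon be large. We did not optimize constants. In particular, Theorem~\ref{thm:ucb} and Proposition~\ref{prop:attack} leave a gap between the rates $e^{C/2}$ and $e^{C/32}$.

\appendix

\section{Proof of Theorem~\ref{thm:ucb}}

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Fix an action $i$ and let $n=N_{t-1}(i)$, so that $1\le n\le t$. The sum of its $n$ observed rewards differs from the sum of its $n$ true rewards by at most $\min\{n,C\}\le\sqrt{nC}$. Using $\mathcal E_t$ and then $C\le2\log t$, we have
\[
|\hat\mu_{t-1}(i)-\mu_i|\le\sqrt{\frac Cn}+\sqrt{\frac{2\log t}{n}}\le b_t(i).
\]
Since $i_t$ has the largest index,
\[
\mu_{i^*}\le\hat\mu_{t-1}(i^*)+b_t(i^*)\le\hat\mu_{t-1}(i_t)+b_t(i_t)\le\mu_{i_t}+2b_t(i_t).\qedhere
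\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
Call a round $t\le T$ \emph{exceptional} if $t<e^{C/2}$, or if $t>K$ and $\mathcal E_t$ fails. By \eqref{eq:conc} and $\sum_{t>K}2K/t^3\le1/K$, the expected number of exceptional rounds is at most $\E\min\{T,e^{C/2}\}+1$. Each costs at most $\Delta_{\max}$.

If $i\ne i^*$ is selected at any other round $t$, then $N_{t-1}(i)\le32\log T/\Delta^2(i)$. For $t>K$ this is Lemma~\ref{lem:ucb}, and for $t\le K$ the count is zero. Each selection raises the count by one, so there are at most $1+32\log T/\Delta^2(i)$ such rounds, each costing $\Delta(i)$. This proves \eqref{eq:general}.

If $T\ge3$, then $\log T\ge1$. Either contamination bound therefore gives $C\le\log T$, and so $e^{C/2}\le\sqrt T\le T^{1-\alpha\epsilon}$. Also $\Delta(i)\le\log T/\Delta(i)$. Substituting in \eqref{eq:general} gives \eqref{eq:original}.
\end{proof}

\section{Proof of Corollary~\ref{cor:expected}}

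By Markov's inequality,
\[
\E\min\{T,e^{C/2}\}\le\sqrt T+T\,\Prob(C>\log T)\le\sqrt T+T\,\frac{\E[C]}{\log T}=o(T).
\]
Now apply \eqref{eq:general}.\qed

\section{Proof of Proposition~\ref{prop:attack}}

The attacker replaces the first $m$ rewards of the better action by $0$ and changes nothing else. The index of the worse action always exceeds $1/2$. Hence the better action can be selected for the $(m+1)$-st time at round $t$ only if $\sqrt{8\log t/m}>1/2$, that is, only if $t>e^{m/32}$. All but at most $m$ of the first $\min\{T,\lfloor e^{m/32}\rfloor\}$ rounds therefore cost $1/2$ each.\qed

\section{Proof of Theorem~\ref{thm:sucb}}

Secure-UCB decides whether to verify from past data alone, before the current reward is drawn. We may therefore reserve the pre-drawn sequences for verified rounds, and draw all other rewards separately. Then $m_i=\bar r_{i,n_i}$.

\begin{proof}[Proof of Lemma~\ref{lem:sucb}]
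Since $11^2\le400/3\le12^2$, we have $m_i+11w_i\le I_i\le m_i+12w_i$. On $\mathcal E_T$ we also have $|m_i-\mu_i|\le w_i$. Thus, for every $i$,
\begin{equation}\label{eq:chain}
\mu_i-2w_i\le L_i\le\mu_i\le U_i\le I_i\le\mu_i+13w_i.
\end{equation}

(a) By \eqref{eq:chain}, $\mu_{i^*}\le I_{i^*}\le I_{i_t}\le\mu_{i_t}+13w_{i_t}$, which is the stated inequality. Next, $L_a\le\mu_{i^*}$. One of the two best actions differs from $a$, so $\max_{j\ne a}U_j\ge\mu_{i^*}-\Delta_{\min}$. Hence $\hat\Delta\le\Delta_{\min}\le\Delta(i_t)\le13w_{i_t}$, and the round is verified.

(b) Write $w=w_{i^*}$ and fix $j\ne i^*$. We have $L_j\le\mu_{i^*}-\Delta_{\min}$. Because $i^*$ is selected, we also have $I_j\le I_{i^*}\le\mu_{i^*}+13w$. Since $I_j\ge m_j+11w_j$, it follows that
\[
U_j\le\tfrac56L_j+\tfrac16I_j\le\mu_{i^*}-\tfrac56\Delta_{\min}+\tfrac{13}{6}w.
\]
Together with $L_{i^*}\ge\mu_{i^*}-2w$, this gives
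\[
L_{i^*}-U_j\ge\tfrac56(\Delta_{\min}-5w)\qquad\text{for all }j\ne i^*.
\]
If $\Delta_{\min}>29w$, the right side exceeds $20w$. Then $a=i^*$ and $\hat\Delta>20w$, so the round is not verified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sucb}]
Suppose first that $T>K$. On $\mathcal E_T$, apply Lemma~\ref{lem:sucb} at the last verification of each action. If that verification is among the first $K$ rounds, the final count is just $1$. Since $3\cdot13^2=507$ and $3\cdot29^2=2523$, we obtain
\[
N_T(i)=N^s_T(i)\le1+\frac{507\log T}{\Delta^2(i)}\quad(i\ne i^*),
\qquad
N^s_T(i^*)\le1+\frac{2523\log T}{\Delta_{\min}^2}.
\]
By \eqref{eq:conc}, the failure of $\mathcal E_T$ contributes at most $T\cdot2K/T^3\le1$ round in expectation. Therefore
\begin{align*}
\sum_{i\in[K]}\E[N^s_T(i)]&\le K+1+3030\sum_{i\ne i^*}\frac{\log T}{\Delta^2(i)},\\
R(T)&\le2\sum_{i\ne i^*}\Delta(i)+507\sum_{i\ne i^*}\frac{\log T}{\Delta(i)}.
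\end{align*}
Both inequalities also hold for $T\le K$, when no action is selected twice. The stated constants follow from $K+1\le3(K-1)$, $\Delta(i)\le1$, and $1\le\frac32\log T$ for $T\ge2$.
\end{proof}

\end{document}
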